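# Duality, Euclidean embeddability, and the generalizations of correspondence analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In correspondence analysis, scaling the rows of a contingency table and scaling its columns produce the same eigenvalues. We determine all dissimilarities with this duality property. A dissimilarity is here any non-negative symmetric function of two profiles and of the margin, null on the diagonal and independent of the labelling. No additivity, continuity or metric property is assumed. On tables of counts with at least three rows and three columns, a row dissimilarity and a column dissimilarity always have the same principal inertias about the centroid iff both are the weighted variance of $f(q_{jk})-f(q_{j'k})$, for a single function $f$ of the independence quotients. Duality alone therefore implies aggregation invariance and Euclidean embeddability. We also give a series representation of all aggregation-invariant Euclidean dissimilarities, again without regularity assumptions. It yields a necessary and sufficient condition for a presence-absence coefficient, depending on the four proportions, to be positive semi-definite on every set of non-constant rows.

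## 1 Introduction and notations

Consider a table of counts $n_{jk}$ ($j\in J$, $k\in K$) with total $n$, positive row weights $\rho^*_j=n_{j\bullet}/n$, positive column weights $\rho_k=n_{\bullet k}/n$, and independence quotients $q_{jk}=n_{jk}/(n\rho^*_j\rho_k)$. **Throughout, $|J|\ge3$ and $|K|\ge3$.** Proportional rows or columns are allowed. The quotients range over the set $\mathcal Q$ of non-negative rationals. All statements and proofs remain valid if empty cells are forbidden and $\mathcal Q$ is the set of positive rationals.

For rational weights $\rho$, the set of *profiles* is $X_\rho:=\{x\in\mathcal Q^K:\sum_k\rho_kx_k=1\}$. The average profile is the constant $\mathbf 1$. We regard a profile as a random variable on $(K,\rho)$; its *law* $\mu_x$ has mean one.

**Definition 1** A **dissimilarity** $D$ assigns to every $\rho$ and all $x,y\in X_\rho$ a number $D_\rho(x,y)=D_\rho(y,x)\ge0$, with $D_\rho(x,x)=0$, unchanged when $K$ is relabelled. Rows are compared by $D_{jj'}:=D_\rho(q_{j\cdot},q_{j'\cdot})$. Given a second dissimilarity $D^*$, columns are compared by $D^*_{kk'}:=D^*_{\rho^*}(q_{\cdot k},q_{\cdot k'})$.

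**Property 1** *Every finitely supported rational probability on $X_\rho$ with mean $\mathbf 1$ is the distribution of the rows of a table with column weights $\rho$. Every finite subset of $X_\rho$ occurs among the rows of such a table.*

Indeed, one takes $n_{jk}$ proportional to $\rho^*_j\rho_kq_{jk}$, and any profile $x$ can be balanced by the profile $\mathbf 1-\varepsilon(x-\mathbf 1)$.

The chi-square dissimilarity $D^\chi=\sum_k\rho_k(x_k-y_k)^2$ is aggregation invariant, is Euclidean in at most $\min(|J|,|K|)-1$ dimensions, and obeys Huygens' principles. Bavaud (2002) asked how such properties are related for a general dissimilarity, with the aim of extending correspondence analysis beyond $D^\chi$. His answers, like those of Escofier (1978) and Fichet (2009), concern dissimilarities built from a sum over the columns.

The property which makes correspondence analysis a single analysis of the table is *duality*: the row cloud and the column cloud have the same principal inertias (Benzécri 1973). One way to preserve it is known, namely to take the singular value decomposition of a doubly centred function of the quotients. This is the general method of Goodman (1996); see also Greenacre (2009) and Greenacre and Lewi (2009). Our main result (theorem 1) is the converse: within definition 1 there is no other way. Additivity, aggregation invariance, Euclidean embeddability and the equality $D=D^*$ all follow from duality.

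Theorem 2 describes what remains when duality is dropped, by listing all aggregation-invariant Euclidean dissimilarities. Its continuous part is an analogue of the power series of Schoenberg (1942). Under a continuity assumption, that part can also be approached through the description by tensor powers of the unitary representations of the group of measure-preserving transformations (Neretin 1996). Our proof is direct and uses absolute monotonicity, in the tradition of Rudin (1959) and Berg, Christensen and Ressel (1984). It also determines the discontinuous part, which is governed by the common part of two variables in the sense of Gács and Körner (1973).

## 2 Main results

**Definition 2** A dissimilarity $D$

- is **aggregation invariant** if $D_\rho(x,y)$ is unchanged when a column is split into two columns carrying the same pair $(x_k,y_k)$, that is, if it depends only on the joint law of $(x,y)$;
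- is **Euclidean** if its restriction to any finite subset of any $X_\rho$ is a squared Euclidean distance;
- obeys **Huygens' weak principle** if $\frac12\sum_{jj'}\rho^*_j\rho^*_{j'}D_{jj'}=\sum_j\rho^*_jD_\rho(q_{j\cdot},\mathbf 1)$ for every table.

**Definition 3** Let $B:=-\frac12(I-H)D(I-H')$, where $H_{jj'}=\rho^*_{j'}$. The **row principal inertias** of a table are the non-zero eigenvalues, with multiplicities, of the matrix $\sqrt{\rho^*_j\rho^*_{j'}}\,B_{jj'}$. The column principal inertias are defined likewise from $D^*$ and $\rho$. The pair $(D,D^*)$ is **dual** if the two lists coincide for every table.

**Remark 1** The row principal inertias may a priori be negative. Their sum is the *total inertia* $\frac12\sum_{jj'}\rho^*_j\rho^*_{j'}D_{jj'}$. Their number is the rank of the form $-\frac12D$ on vectors of sum zero, hence at most $|J|-1$. They do not change when a row is split into proportional rows. They are all positive iff $D_{jj'}=\|F_j-F_{j'}\|^2$ for some points $F_j$ (Schoenberg 1935), and they are then the non-zero eigenvalues of the covariance of these points.

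**Definition 4** For any function $f:\mathcal Q\to\mathbb R$, the **centred $f$-dissimilarity** is
$$D^f_\rho(x,y):=\sum_k\rho_k\big(f(x_k)-f(y_k)\big)^2-\Big(\sum_k\rho_k\big(f(x_k)-f(y_k)\big)\Big)^2. \tag{1}$$

**Theorem 1.** *The pair $(D,D^*)$ is dual iff $D=D^*=D^f$ for some $f:\mathcal Q\to\mathbb R$. The function $f$ is unique up to its sign and an additive constant.*

**Proof:** Centre the matrix $f(q_{jk})$ by rows and by columns, using the weights $\rho$ and $\rho^*$, and multiply its entries by $\sqrt{\rho^*_j\rho_k}$. If $M$ is the result, the two matrices of definition 3 for $D^f$ are $MM'$ and $M'M$. Hence $(D^f,D^f)$ is dual. Exchanging two values $a,b$ between two columns of equal weight shows that $D^f$ determines $|f(a)-f(b)|$, which gives uniqueness.

Necessity rests on three lemmas. The first uses symmetry to describe $D$ when the columns have equal weights. The second finds an $f$ which reproduces all the principal inertias. The third shows that these inertias determine $D$.

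Let $Y_N$ be the set of profiles on $N$ columns of equal weight in which each value that occurs does so at least three times.

**Lemma 1.** *Let $(D,D^*)$ be dual and $N\ge9$. On $Y_N$, one of the following holds:*

*(α) $D(x,y)$ depends only on $\mu_x$ and $\mu_y$;*

*(β) there are real functions $f_\mu$ on the support of $\mu$, with $\int f_\mu\,d\mu=0$, such that $D(x,y)=\frac1N\sum_k\big(f_{\mu_x}(x_k)-f_{\mu_y}(y_k)\big)^2$.*

*The same alternative holds for $D^*$.*

**Proof:** On finitely supported functions $\xi:Y_N\to\mathbb R$ of sum zero, consider the form $b(\xi,\xi')=-\frac12\sum_{x,y}\xi(x)\xi'(y)D(x,y)$. Let $U$ be the quotient by its radical. A table with $N$ columns has at most $N-1$ column principal inertias. By duality, property 1 and remark 1, $\dim U\le N-1$.

The symmetric group $S_N$ acts on $U$ and preserves $b$. The classes $\Phi(x)$ of $\delta_x-\delta_{\mathbf 1}$ span $U$, depend equivariantly on $x$, and satisfy $D(x,y)=b(\Phi(x)-\Phi(y),\Phi(x)-\Phi(y))$. Each $\Phi(x)$ is fixed by the stabilizer of $x$, which contains all permutations of some three columns. Hence each irreducible constituent of $U$ has a non-zero vector fixed by $S_3$.

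For $N\ge9$, the irreducible representations of $S_N$ of dimension at most $N-1$ are the trivial one, the standard one $\{u\in\mathbb R^N:\sum_ku_k=0\}$, and their products with the sign (Rasala 1977). The last two have no non-zero vector fixed by $S_3$. So either $S_N$ acts trivially on $U$, which gives (α), or $U$ is the standard representation.

In the latter case $b$ is a non-zero multiple of the usual scalar product. The multiple is positive because $D\ge0$, so we may take $b(u,u)=\frac1N\sum_ku_k^2$. By equivariance, $\Phi(x)_k$ depends only on $x_k$ and $\mu_x$. This is (β). Transposing the tables gives the result for $D^*$. □

**Lemma 2.** *If $(D,D^*)$ is dual, there is an $f$ such that $D$ and $D^f$ have the same row principal inertias on every table.*

**Proof:** We first find an $f$ which works for a given finite set of tables. Let $\mathcal M$ consist of the laws of their rows, together with the average $\mu_0$ of these laws. Fix a positive rational $\varepsilon$ smaller than all non-zero masses of the laws in $\mathcal M$.

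Let $\mu,\mu'\in\mathcal M$ and $\bar\mu=(\mu+\mu')/2$. Let $\eta$ be either $0$ or $\varepsilon(\delta_a-\delta_b)$, with $a,b$ in both supports. Write $C(\nu)$ for a circulant matrix of order $N/2$ whose rows and columns have distribution $\nu$, and set
$$Q(\mu,\mu',\eta):=\begin{pmatrix}C(\mu+\eta)&C(\mu-\eta)\\ C(\mu'-\eta)&C(\mu'+\eta)\end{pmatrix}.$$
This is the quotient matrix of a table with uniform margins. Its upper rows have law $\mu$, its lower rows have law $\mu'$, and all its columns have law $\bar\mu$.

Choose $N\ge9$ so divisible that these finitely many matrices, and the matrices $Q(\bar\mu,\bar\mu,0)$, exist and have their rows and columns in $Y_N$. Require also that each given table can be split into $N$ columns of equal weight, with rows in $Y_N$.

The total column inertia of $Q(\mu,\mu',\eta)$ is zero if $D^*$ is of type (α). If $D^*$ is of type (β), and $g$ is its function for the law $\bar\mu$, this inertia is
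$$\int g^2d\bar\mu-\frac12\Big(\int g\,d\mu\Big)^2-\frac12\Big(\int g\,d\mu'\Big)^2. \tag{2}$$
In both cases it does not depend on $\eta$.

Suppose $D$ is of type (β). The total row inertia is then
$$\frac12\int f_\mu^2\,d\mu+\frac12\int f_{\mu'}^2\,d\mu'-\frac14\Big(\int(f_\mu-f_{\mu'})\,d\eta\Big)^2 .$$
By duality the last term vanishes, so $f_\mu-f_{\mu'}$ is constant on the common support. Taking $\mu'=\mu_0$ and $f:=f_{\mu_0}$, extended arbitrarily, gives $f_\mu=f-\int f\,d\mu$. Thus $D=D^f$ on the profiles of $Y_N$ with laws in $\mathcal M$.

Suppose $D$ is of type (α). Then $Q(\bar\mu,\bar\mu,0)$ has total inertia zero, which forces $g=0$ in (2) when $D^*$ is of type (β). So $Q(\mu,\mu',0)$ has total inertia zero, and $D$ vanishes between the laws $\mu$ and $\mu'$. The same conclusion holds, with $f=0$.

Splitting the columns of a given table leaves its column principal inertias unchanged. By duality it leaves the row principal inertias unchanged too, both for $D$ and for $D^f$. Hence $f$ works for the given tables.

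Now enumerate all tables, and let $f_i$ work for the first $i$ of them, with $f_i(1)=0$. For $a\in\mathcal Q$, take a circulant table whose law $\mu$ charges $a$ and $1$. For large $i$ its total inertia equals $\operatorname{Var}_\mu f_i$, so the sequence $f_i(a)$ is bounded. A subsequence of the $f_i$ converges pointwise on $\mathcal Q$. By continuity of eigenvalues, its limit works for every table. □

**Lemma 3.** *If a dissimilarity $D$ has the same row principal inertias as $D^f$ on every table, then $D=D^f$.*

The difficulty is that the rows of a table must average to $\mathbf 1$, so that a given pair of profiles cannot be isolated.

**Proof:** Fix $\rho$. Let $V=\{x\in\mathbb R^K:\sum_k\rho_kx_k=0\}$, with $\langle x,y\rangle=\sum_k\rho_kx_ky_k$. We index profiles by $X:=X_\rho-\mathbf 1\subset V$, a set which contains all rational points of $V$ near $0$. Then $D^f(x,y)=\|F(x)-F(y)\|^2$, where
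$$F(x)_k:=f(1+x_k)-\sum_l\rho_lf(1+x_l).$$
The principal inertias of $D$ are positive and at most $\dim V$ in number. Hence $D(x,y)=\|G(x)-G(y)\|^2$ for some $G:X\to V$ with $G(0)=0=F(0)$.

Call a finitely supported real signed measure $\nu$ on $X$ *balanced* if $\sum_x\nu(x)\,x=0$. We repeatedly use the fact that a map on $X$ annihilated by all balanced measures is the restriction of a linear map. Put
$$m_F(\nu)=\sum_x\nu(x)F(x),\qquad C_F(\nu)=\sum_x\nu(x)\,F(x)\otimes F(x)-m_F(\nu)\otimes m_F(\nu),$$
and similarly for $G$. If $\nu$ is balanced, rational, non-negative and of mass at most one, then adding mass at $0$ produces a table. Therefore
$$\operatorname{tr}C_F(\nu)=\operatorname{tr}C_G(\nu),\qquad \operatorname{tr}C_F(\nu)^2=\operatorname{tr}C_G(\nu)^2. \tag{3}$$
Any finite support can be enlarged so as to carry a strictly positive balanced measure. Since the identities (3) are polynomial in $\nu$, they hold for all balanced $\nu$, and separately in each degree.

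*Step 1: $F$ and $G$ differ by a linear map.* Degree two of the first identity reads $\|m_F(\nu)\|=\|m_G(\nu)\|$. After an orthogonal transformation of $G$, we may assume $m_F=m_G=:m$. Then
$$G=P+L,\qquad F=P-L,\qquad L\text{ linear}.$$
Degree one shows that $\langle P(x),Lx\rangle$ is linear in $x$.

Let $W$ be the range of $m$. Write $P(x)=Ax+R(x)$, with $R(x)\in W$ and $Ax\perp W$. Balanced measures annihilate $A$, so $A$ is linear. Let $L_W$ be $L$ followed by the orthogonal projection onto $W$.

If $L_W=0$, the quadratic form $\langle Ax,Lx\rangle=\langle P(x),Lx\rangle$ is linear on $X$, hence zero. Then
$$D(x,y)-D^f(x,y)=4\langle A(x-y),L(x-y)\rangle=0,$$
as required. We now assume $L_W\neq0$ and derive a contradiction.

*Step 2: $R$ is generically rational, and bounded at infinity.* Define quadratic forms on $W$ by $T_x(w)=\langle R(x),w\rangle\langle Lx,w\rangle$ and $T_\nu=\sum_x\nu(x)T_x$. Degree three of the second identity in (3) reads $T_\nu(m(\nu))=0$. Applying this to $\nu+\nu'$, where $m(\nu')=0$, gives $T_{\nu'}=0$. Thus $T_\nu=\Theta(m(\nu))$ for a linear map $\Theta$, and $\Lambda(x):=T_x-\Theta(R(x))$ is linear in $x$.

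So $R(x)$ solves the linear system
$$(M(x)-\Theta)R=\Lambda(x),\qquad\text{where } M(x)R:=\langle R,\cdot\rangle\langle Lx,\cdot\rangle .$$
The map $M(x)$ is linear in $x$, and it is injective on $W$ when $L_Wx\ne0$. We can therefore select $\dim W$ scalar equations, marked by an index $0$, such that $\det M_0(x)\not\equiv0$. The polynomial $\Delta(x)=\det(M_0(x)-\Theta_0)$ is then non-zero. Wherever $\Delta(x)\ne0$,
$$R(x)=\hat R(x):=(M_0(x)-\Theta_0)^{-1}\Lambda_0(x).$$
For generic $x\in V$, the vector $\hat R(tx)$ stays bounded as $t\to\infty$. Moreover, any polynomial identity between $x$ and $R(x)$ valid on $X$ holds identically for the rational function $\hat R$. We may thus let $t\to\infty$ in such identities, although $tx$ leaves $X$.

*Step 3: $A-L=\beta\,\mathrm{Id}$ with $\beta\ne0$.* Put $\hat F(x)=(A-L)x+\hat R(x)$, and take $k\ne l$. Since $|K|\ge3$, there is a rational line in $V$, through a point near $0$ where $\Delta\ne0$, along which $x_k$ varies and $x_l$ is constant. On this line we use
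$$F(x)_k-F(x)_l=f(1+x_k)-f(1+x_l). \tag{4}$$
It shows that $f(1+s)$ equals a rational function $g(s)$ for all but finitely many rational $s$ near $0$. Hence $\hat F(x)_k=g(x_k)-\sum_l\rho_lg(x_l)$ identically.

For generic $x$ we have $g(tx_k)-g(tx_l)=O(t)$, and the linear forms $x_k,x_l$ are independent on $V$. So $g(s)/s$ has a finite limit $\beta$ at infinity. Therefore $(A-L)x=\lim_t\hat F(tx)/t=\beta x$. If $\beta$ were zero, $L=A$ would give $L_W=0$.

*Step 4: $R$ is constant away from $0$.* The function $\langle Ax+R(x),Lx\rangle$ is linear. Letting $t\to\infty$ gives $\langle Ax,Lx\rangle=0$. Together with step 3, this yields
$$\langle Ax,Ly\rangle+\langle Lx,Ay\rangle=0,\quad \langle Ax,Ay\rangle+\langle Lx,Ly\rangle=\beta^2\langle x,y\rangle,\quad \langle R(y),Lx\rangle=-\beta\langle R(y),x\rangle. \tag{5}$$
In particular $\langle R(y),y\rangle$ is linear on $X$, say equal to $\langle v,y\rangle$ with $v\in V$. Put $\tilde R=R-v$, so that $\langle\tilde R(y),y\rangle=0$.

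Now polarize degree two of the second identity in (3). For each balanced $\nu$, it shows that
$$\sum_y\nu(y)\,\big[\langle P(x),Ly\rangle+\langle Lx,P(y)\rangle\big]\,\big[\langle P(x),P(y)\rangle+\langle Lx,Ly\rangle\big]$$
is linear in $x$. Replace $x$ by $tx$, divide by $t^2$ and let $t\to\infty$. By (5), $\sum_y\nu(y)\langle R(y),x\rangle\langle y,x\rangle=0$ for generic $x$, hence for all $x\in V$. The same then holds for $\tilde R$.

There is consequently a polynomial $E(x,y)$, quadratic in $x$ and linear in $y$, which equals $\langle\tilde R(y),x\rangle\langle y,x\rangle$ for $y\in X$. It satisfies $E(y,y)\equiv0$. Differentiating at $y\in X$ in the direction $x\in X$ gives
$$\langle\tilde R(y),x\rangle\,\|y\|^2+\langle\tilde R(x),y\rangle\,\langle x,y\rangle=0 .$$
If $x$ and $y$ are not collinear, this equation and the one with $x,y$ exchanged force $\langle\tilde R(y),x\rangle=0$. As $\dim V\ge2$, we obtain $R(y)=v$ for all $y\ne0$.

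Thus $F(y)=\beta y+v$ for $y\ne0$. For any $k,l$ there is a non-zero $y\in X$ with $y_k=y_l$, and (4) then gives $v_k=v_l$. Since $v\in V$, it follows that $v=0$. So $R=0$ and $W=\{0\}$, contradicting $L_W\ne0$. □

We can now finish the proof of theorem 1. Lemmas 2 and 3 give $D=D^f$. By duality, $D^*$ has the same column principal inertias as $D^f$ on every table. Lemma 3, applied to the transposed tables, gives $D^*=D^f$. □

**Corollary 1.** *If $(D,D^*)$ is dual, then $D=D^*$ is aggregation invariant and Euclidean. Moreover, the following are then equivalent:*

- *$D$ obeys Huygens' weak principle;*
- *there is a function $h$ such that the total inertia of every table is $\sum_{jk}\rho^*_j\rho_k\,h(q_{jk})$;*
- *$D$ is a multiple of $D^\chi$.*

**Proof:** The first statement is clear from (1), and the third condition implies the other two. We show that each of the first two gives $\int f\,d\mu=f(1)$ for every law $\mu$ of mean one. Two-point laws then show that $f$ is affine.

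Huygens' weak principle says that the centroid of the rows is the point representing $\mathbf 1$. Equivalently, $\sum_j\rho^*_jf(q_{jk})$ does not depend on $k$. Apply this to a table with one column of law $\mu$ and one constant column.

Under the second condition, circulant tables give $\operatorname{Var}_\mu f=\int h\,d\mu$. Hence $(\int f\,d\mu)^2$ is affine in $\mu$, and so $\int f\,d\mu$ is constant. □

Aggregation invariance and Euclidean embeddability together are much weaker than duality. We now determine exactly what they allow.

**Definition 5** A **marking** of a profile $x$ is a surjection $c:K\to\{1,\dots,r\}$ of the form $c=\psi\circ x$. Its **marked law** is $\lambda=(\mu_x,\psi)$. The fibres of $c$, and those of $\psi$, are called classes.

An **admissible family** consists of vectors $f_d(a_1,\dots,a_d;\lambda)\in\ell^2$, given for each marked law $\lambda=(\mu,\psi)$, each $d\ge0$, and all $a_1,\dots,a_d$ in the support of $\mu$. In each variable, $f_d$ must have $\mu$-mean zero on each class, and $\sum_d\int\|f_d(\cdot\,;\lambda)\|^2d\mu^{\otimes d}$ must be finite. We put
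$$\Phi_{c,k_1\dots k_d}(x):=f_d(x_{k_1},\dots,x_{k_d};\lambda)$$
if $c$ marks $x$ with marked law $\lambda$, and $\Phi_{c,k_1\dots k_d}(x):=0$ if $c$ does not mark $x$.

**Theorem 2.** *A dissimilarity is aggregation invariant and Euclidean iff, for some admissible family,*
$$D_\rho(x,y)=\sum_c\ \sum_{d\ge0}\ \sum_{k_1,\dots,k_d}\rho_{k_1}\cdots\rho_{k_d}\,\big\|\Phi_{c,k_1\dots k_d}(x)-\Phi_{c,k_1\dots k_d}(y)\big\|^2, \tag{6}$$
*where $c$ runs over all surjections $K\to\{1,\dots,r\}$, $r\ge1$.*

**Proof:** Expression (6) is a squared Hilbert distance. The corresponding scalar products are sums over the common markings of $x$ and $y$, and they depend only on the joint law. This proves sufficiency.

Call *kernel* a symmetric function $\kappa(x,y)=\kappa(\pi)$ of the joint law $\pi$ which is positive semi-definite (p.s.d.) on every $X_\rho$. If $D$ is aggregation invariant and Euclidean, then $\frac12[D(x,\mathbf 1)+D(y,\mathbf 1)-D(x,y)]$ is a kernel. It suffices to represent every kernel as the scalar product underlying (6). Since columns can be split, we may freely add finite randomness with rational probabilities.

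Suppose that $x$ and $y$ have joint law $\pi$ and a common marking $c$, with marked laws $\lambda,\lambda'$. Let $\omega$ be the joint law with the same marked laws under which $x$ and $y$ are independent given $c$. Put $\pi_t=\omega+t(\pi-\omega)$.

**Lemma 4.** *For every kernel $\kappa$ there is an admissible family such that, for all such $x,y,c$ and all rational $t\in[0,1)$,*
$$\kappa(\pi_t)=\sum_{d\ge0}t^d\int\langle f_d(a;\lambda),f_d(b;\lambda')\rangle\,d\pi^{\otimes d}(a,b). \tag{7}$$
*The formula also holds for $t=1$ when $\pi$ and $\omega$ have the same support.*

**Proof:** Fix the weights of the classes, and marked laws $\lambda_1,\dots,\lambda_m$ with these weights. A *realization* is a family of $m$ profiles with a common marking and these marked laws. Take $p$ realizations, with pairwise joint laws $\sigma_1^{ij},\dots,\sigma_p^{ij}$, and take $\xi\in\mathbb R^m$. For rational $t_h\ge0$ with $\sum_ht_h\le1$, put
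$$g(t)=\sum_{ij}\xi_i\xi_j\,\kappa\Big(\omega^{ij}+\sum_ht_h(\sigma^{ij}_h-\omega^{ij})\Big).$$

*All mixed forward differences of $g$ are non-negative.* Consider increments $\tau_1,\dots,\tau_d$ in the directions $h_1,\dots,h_d$. We build profiles indexed by $(i,\epsilon,z)$, with $\epsilon\in\{\pm1\}^d$ and $1\le z\le Z$. The columns form blocks of weights $t_1,\dots,t_p,\tau_1,\dots,\tau_d$, and a remainder. On each block, the profile $(i,\epsilon,z)$ is the $i$-th member of a realization, chosen as follows:

- on the block $t_h$, realization $h$;
- on the block $\tau_l$, copy $\epsilon_l$ among two copies of realization $h_l$;
- on the remainder, copy $z$ among $Z$ copies of a fixed realization.

Copies are independent given the marking. Test $\kappa$ against the coefficients $\xi_i\epsilon_1\cdots\epsilon_d/Z$. Pairs with $z=z'$ contribute $O(1/Z)$. As $Z\to\infty$, the others tend to $2^d$ times the difference in question, which is therefore non-negative.

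*On $\sum_ht_h<1$, $g$ is a power series with non-negative coefficients.* This is Bernstein's argument, which needs only rational points. Newton's formula with step $1/N$ gives
$$g(t)=\sum_\alpha\Delta^\alpha g(0)\prod_h\binom{Nt_h}{\alpha_h},$$
with non-negative terms. Choose $\theta<1$ and a positive rational $t'\ge t/\theta$ in the simplex. The term $\alpha$ at $t$ is at most $\theta^{|\alpha|}$ times the term at $t'$, hence at most $\theta^{|\alpha|}g(t')$. In particular each $N^{|\alpha|}\Delta^\alpha g(0)$ is bounded along the factorials. Pass to a subsequence along which they all converge, and apply dominated convergence.

*The coefficients are multilinear.* Take $m=2$ and $\xi=(1,\pm1)$. For any joint laws $\sigma_1,\dots,\sigma_d$ of commonly marked profiles with marked laws $\lambda,\lambda'$, the function $\kappa(\omega+\sum_ht_h(\sigma_h-\omega))$ is then an absolutely convergent power series. Write the coefficient of $t_1\cdots t_d$ as $d!\,\mathcal L_d(\sigma_1-\omega,\dots,\sigma_d-\omega)$.

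By uniqueness of power series, $\mathcal L_d$ respects rational convex combinations in each argument, and it vanishes when some $\sigma_h=\omega$. Since $\omega$ is relatively interior to the set of these joint laws, $\mathcal L_d$ extends to a $\mathbb Q$-multilinear form. Also
$$\kappa(\pi_t)=\sum_dt^d\mathcal L_d(\pi-\omega,\dots,\pi-\omega)\qquad(t<1).$$
If $\pi$ has the same support as $\omega$, then $\pi=\pi'_t$ for some $\pi'$ and some $t<1$, so this expansion holds at $t=1$ too. Finally, since the coefficients of $g$ are non-negative, the matrix $\mathcal L_d(\sigma_1^{ij}-\omega^{ij},\dots,\sigma_d^{ij}-\omega^{ij})$ is p.s.d. for any realizations.

*Construction of $f_d$.* Fix classes $s_1,\dots,s_d$. For values $a^i_l$ in the class $s_l$ of $\lambda_i$, put $u^i_l=\delta_{a^i_l}-\mu_i(\cdot\mid s_l)$. The $l$-th realization consists of $mZ$ profiles $(i,z)$, built as follows. Draw a class $s$ and a fair sign $\epsilon$. Then draw the profiles independently, with laws $\mu_i(\cdot\mid s)$, adding $\epsilon\theta u^i_l$ to these laws when $s=s_l$. Here $\theta$ is a small positive rational.

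Two distinct profiles have joint law $\omega^{ij}+\gamma_l\,u^i_l\otimes u^j_l$, for a constant $\gamma_l>0$. Averaging over $z$ and letting $Z\to\infty$ shows that the matrix $\mathcal L_d(u^i_1\otimes u^j_1,\dots,u^i_d\otimes u^j_d)$ is p.s.d. Its entries are therefore the scalar products of vectors $f_d(a^i;\lambda_i)\in\ell^2$, the index set being countable. These vectors are centred on each class because the $u_l^i$ are.

Writing $s$ for the common class of $a$ and $b$, we have
$$\pi-\omega=\int\big(\delta_a-\mu(\cdot\mid s)\big)\otimes\big(\delta_b-\mu'(\cdot\mid s)\big)\,d\pi(a,b).$$
Multilinearity now gives (7). For $y=x$, the Cauchy–Schwarz inequality gives $\kappa(\pi_t)\le\kappa(x,x)$, whence the required summability. □

We return to theorem 2. Let $\kappa^C(x,y)=\lim_{t\to1}\kappa(\pi_t)$ be the sum of the series (7) at $t=1$. It depends on $c$ only through the partition $C$ of the columns into classes. Let $r(x,y)$ be the number of classes in the finest common marking of $x$ and $y$.

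Suppose that a kernel $\kappa$ vanishes whenever $r(x,y)<r$; for $r=1$ this is no condition. Put $\kappa'=\kappa-\sum_C\kappa^C$, summing over the partitions into $r$ classes which mark both profiles. We claim that *$\kappa'$ is a kernel which vanishes whenever $r(x,y)\le r$.*

To prove positivity, take profiles $x_i$ with joint laws $\pi^{ij}$. For each partition $C$ into $r$ classes marking $x_i$, make $Z$ noisy copies of $x_i$. A copy equals $x_i$ with probability $t$, and is otherwise redrawn from the law of $x_i$ in the current class of $C$. All noises are independent.

A common marking of such a copy and of any other profile in this family is constant on the classes of $C$. So $\kappa$ vanishes between this copy and $x_j$ unless $C$ marks $x_j$, and it vanishes between copies attached to different partitions. Give $x_i$ the coefficient $\xi_i$, and each of its copies the coefficient $-\xi_i/Z$. As $Z\to\infty$ we obtain
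$$\sum_{ij}\xi_i\xi_j\Big[\kappa(\pi^{ij})-\sum_C\big(2\kappa(\pi^{ij}_t)-\kappa(\pi^{ij}_{t^2})\big)\Big]\ge0,$$
where $\pi^{ij}_t$ is relative to the common partition $C$. Letting $t\to1$ shows that $\kappa'$ is p.s.d.

Clearly $\kappa'(x,y)=0$ if $r(x,y)<r$. If $r(x,y)=r$, there is a single $C$, and lemma 4 gives $\kappa'(x,y)=0$ whenever $\pi$ has the same support as $\omega$. For a general $\pi$, take copies $y_1,\dots,y_Z$ of $y$ which are independent given $x$. Applying Cauchy–Schwarz to $x$ and the average of these copies gives, as $Z\to\infty$,
$$\kappa'(x,y)^2\le\kappa'(x,x)\,\kappa'(y_1,y_2).$$
The transition matrix from $y_1$ to $y_2$ is reversible and has a positive diagonal. Its communicating classes are the $r$ classes of $C$. Repeating the construction squares this matrix, so it eventually becomes positive on each class, and $\kappa'$ then vanishes. Going back through the inequalities gives $\kappa'(x,y)=0$, which proves the claim.

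Apply the claim successively for $r=1,2,\dots$ For each pair of profiles the remainder vanishes after finitely many steps. A partition into $r$ classes has $r!$ labellings, so dividing the family obtained at step $r$ by $\sqrt{r!}$ yields (6). □

## 3 Examples and comments

a) In theorem 1, $f(q)=q$ gives correspondence analysis and $f(q)=q^\beta/\beta$ gives the power analysis of the quotients (Greenacre 2009). On tables without empty cells, $f(q)=\ln q$ gives the weighted log-ratio analysis (Greenacre and Lewi 2009). The threshold and entropic functions of Bavaud (2002) also qualify, once the dissimilarity is centred as in (1).

b) Bavaud's entropic dissimilarity represents mutual information as an inertia about the point of the average profile. By corollary 1, no dual analysis has mutual information as its inertia about the centroid. The same holds for every divergence $\sum\rho^*_j\rho_kh(q_{jk})$ other than the multiples of the chi-square.

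c) The restriction to at least three rows and columns is necessary. Take $f(q)=q+\ln|q-1|$, with $f(1)=1$. On two columns, write $x=(1+s/\rho_1,\,1-s/\rho_2)$. Then $D^f=\rho_1\rho_2\,(u(s)-u(s'))^2$, where
$$u(s)=\frac{s}{\rho_1\rho_2}+\ln\frac{\rho_2}{\rho_1}\;I(s\ne0).$$
In every table, $s$ has mean zero and is uncorrelated with $I(s\ne0)$. Reversing the sign of the second term thus preserves the single principal inertia, but it changes the dissimilarity when $\rho_1\ne\rho_2$. Doing so on two columns only produces a dual pair which is not aggregation invariant.

d) Duality implies both equal total inertias and the dimension bound $\min(|J|,|K|)-1$. Neither consequence is enough by itself:

1. the sum of the centred dissimilarities of $q$ and $q^2$ has equal row and column total inertias. It is not of the form (1), since a parabola is not isometric to a subset of the line.
2. the squared distance between standardized profiles $(x-\mathbf 1)/\|x-\mathbf 1\|$, with $\mathbf 1$ sent to $0$, is aggregation invariant and Euclidean, and it obeys the dimension bound. It is not of the form (1), since $D(x,\mathbf 1)=1$ however small the weight of the columns on which $x$ differs from $1$.

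e) In (6), the centred $f$-dissimilarities are single terms with $r=1$ and $d=1$. Bavaud's uncentred $f$-dissimilarities add a term with $d=0$. Terms with $r\ge2$ reward the exact coincidence of partitions of the columns; the dissimilarity $I(x\ne y)$ is an example.

f) Gower and Legendre (1986) examined the Euclidean status of the usual presence-absence coefficients. The representation of kernels in the proof of theorem 2 never uses that profiles have mean one, so it also gives a criterion for all such coefficients.

Let $S$ be a symmetric coefficient between non-constant binary rows, depending only on the four proportions of their $2\times2$ table. Let $\alpha,\alpha'$ be the proportions of presences, and let $\phi$ be Pearson's correlation. For $r=1$, a centred $f_d$ is a vector multiple of $\prod_l(a_l-\alpha)$. For $r=2$, only $d=0$ survives, and it links only equal or complementary rows. Hence *$S$ is p.s.d. on every data set iff*
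$$S=\sum_{d\ge0}k_d(\alpha,\alpha')\,\phi^d+u(\alpha)\,I(\phi=1)+v(\alpha)\,I(\phi=-1),$$
*where the $k_d$ are p.s.d. functions on pairs of rationals in $(0,1)$ with $\sum_dk_d(\alpha,\alpha)<\infty$, and where $u\ge0$, $v(\alpha)=v(1-\alpha)$ and $v(\alpha)^2\le u(\alpha)u(1-\alpha)$.*

If moreover $S(x,x)\le1$ and $S$ vanishes under independence, then $k_0=0$, and Cauchy–Schwarz gives $|S|\le|\phi|$. At a fixed odds ratio, $\phi$ can be arbitrarily small. So any such $S$ depending only on the odds ratio, as transforms of Yule's $Q$ do, vanishes on all $2\times2$ tables without empty cells.

## 4 Conclusion

For dissimilarities computed from two profiles and the margin, on tables of counts with at least three rows and three columns:

- preserving the duality of correspondence analysis leaves exactly one choice, the function $f$ applied to the quotients (theorem 1);
- asking in addition for Huygens' weak principle, or for a divergence as total inertia, leaves only the multiples of the chi-square (corollary 1);
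- asking only for aggregation invariance and Euclidean embeddability gives the much larger class (6).

Dissimilarities which depend on the row weights or on the other rows lie outside definition 1. Analyses centred at the average profile, rather than at the centroid, are not classified here.
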